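# Federated Bandits with Slowly Changing Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that face $K$-armed linear bandits with a common $D$-dimensional parameter for $T$ rounds and communicate through a server. Each agent knows the distribution of its context but never sees the context itself. We ask how long the hidden context can remain correlated with its past before the regret suffers. A memory of length $\tau$ divides the effective sample size by $\tau$, which suggests a factor $\sqrt\tau$ in the regret. We show that the cost is only additive. A polynomial-time federated algorithm with polylogarithmically many communication rounds has expected regret
$$\tilde O\big(M+\sqrt{DMT}+\tau\sqrt{D\min\{M,D\}}\big).$$
It therefore attains the rate for observed contexts whenever $\tau\le\sqrt{MT/\min\{M,D\}}$. We prove a matching lower bound when there are many arms. For arm-specific parameters and $M\ge D$, we show that the same threshold is sharp.

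## I. Introduction

In a contextual bandit, a learner repeatedly chooses an arm whose reward depends on a context. Often only a distribution for the context is available. The learner is then compared with the arm that is best on average under that distribution [3].

Lin and Moothedath [1] brought this problem to the federated setting, with $M$ heterogeneous agents and a $d$-dimensional parameter for each of $K$ arms. Their motivating example is a streaming account shared by a family, where the service knows the household but not the viewer. They state a regret bound of order $\sqrt{dKMT}$, the rate known for observed contexts [2].

Their paper contains three different time scales for the hidden context. In the model, it is fixed forever. The analysis gives a sum of $f$ context errors a sub-Gaussian parameter of order $\sqrt f$, which is valid for contexts redrawn every round but not for a fixed context. The example lies in between, since one viewer stays for a while and is then replaced. This leads to our question: *how long may the hidden context linger before the rate $\sqrt{dKMT}$ is lost?*

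Estimation suffers at once. With memory $\tau$, errors can grow by a factor $\sqrt\tau$ for every algorithm (Proposition 7). But a fluctuation that lasts long enough to mislead the server also lasts long enough for the agent to profit from it. Suppose that lasting fluctuations of the reward differences have total variance $x$. They add a term of order $\sqrt x$ to the confidence widths, while a local rule that favors the recent winner earns an amount of order $x$. The first quantity minus the second is bounded uniformly in $x$.

Our contributions are the following.

- We give a federated algorithm, Fed-PEPW, in whose regret the memory enters additively (Theorem 1). For the reward model of [1], it keeps the observed-context rate up to memory $\max\{\sqrt T,\sqrt{MT/(dK)}\}$.
- We prove that the additive term is optimal for a shared parameter and many arms. For the reward model of [1] with $M\ge dK$, we prove that the threshold is sharp (Theorem 5).
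- We determine the minimax regret of a single agent for every number of arms, including under long-range dependence (Corollary 6).

Section II reviews related work, and Section III formulates the problem. Section IV contains the algorithm and its analysis, Section V the lower bounds, and Section VI the conclusion. The lemmas are proved in the Appendix.

## II. Related Work

Huang et al. [2] introduced federated phased elimination for observed contexts and obtained regret $\tilde O(\sqrt{dKMT})$. Kirschner and Krause [3] introduced context distributions and expected features, with a fresh context in each round. The algorithm of [1] combines these ideas. We use both ideas, but do not rely on the analysis in [1].

The closest results on temporal dependence concern a single agent. Abélès et al. [4] obtain $\tilde O(\tau D\sqrt T)$ for geometrically mixing, arm-independent noise, with changing action sets. For coefficients decaying as $k^{-\chi}$, their bound is sublinear only if $\chi>1$. Khaleghi [5] lets the parameter be a mixing process, and the mixing time again multiplies the bound. Zadorozhnyi et al. [6] study unstructured arms under a uniform mixing condition. References [4] and [6] bound the pseudo-regret, which scores each pull by its stationary mean. Like [1] and [3], we score it at the realized context, and this difference is essential. Observed Markov contexts are treated in [8], and hidden Markov models with observed contexts in [9].

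Robust methods do not give our bound. Running Exp3 [10] at each agent tolerates any dependence, but costs $\tilde O(M\sqrt{KT})$. Adversarial linear bandits [11] require rewards that are linear in known features in every round. Bounds for misspecified or corrupted linear bandits [12], [13] are vacuous here, since a hidden context can move the rewards by a constant in every round.

Several of our tools are borrowed. It is known that switching policies can beat the best stationary arm [7], and our local rule is a randomized form of play-the-winner [14]. We also use a capped form of the Lewis weight iteration [15], blocking [16], cross-fitting [17], and an exponential inequality from [18]. The lower bound builds on nearly orthogonal features [12], [19] and the counting argument of [10]. The new steps are to cancel the confidence widths against the local gain, and to hide linear structure while keeping the context distribution exactly known.

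## III. Notations and Problem Formulation

### A. Notations

We write $[N]=\{1,\dots,N\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The pseudo-inverse of $V$ is $V^\dagger$, and $\operatorname{avg}_{a\in U}$ is the uniform average over $U$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log(2KMT)$.

### B. Problem Formulation

There are $M$ agents and $K\ge2$ arms. A known bounded feature map assigns $\phi_{a,c}\in\mathbb R^D$ to arm $a$ and context $c$. The parameter $\theta\in\mathbb R^D$ is unknown. We call this the *shared model*. The *disjoint model* of [1], [2] is the special case in which $D=dK$, $\theta=(\theta_1,\dots,\theta_K)$, and $\phi_{a,c}$ is supported on the $a$-th block.

In round $t\in[T]$, agent $i$ has a hidden context $c_{i,t}$, pulls an arm $a_{i,t}$, and receives a reward $y_{i,t}$. It knows a context distribution $\mu_i$. Define
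$$\psi_{i,a}=\mathbb E_{c\sim\mu_i}\phi_{a,c},\qquad r_{i,t}(a)=\langle\theta,\phi_{a,c_{i,t}}\rangle,\qquad \bar r_i(a)=\langle\theta,\psi_{i,a}\rangle .$$
Let $a_i^\star$ maximize $\bar r_i$. We study the expectation of the regret in [1],
$$R(T)=\mathbb E\sum_{i=1}^M\sum_{t=1}^T\big(r_{i,t}(a_i^\star)-r_{i,t}(a_{i,t})\big).$$
The agents exchange messages with a server without latency. The communication cost is the number of scalars exchanged.

**Assumption 1.** The sequences $(c_{i,t})_{t\le T}$ are drawn in advance, independently across agents, and $c_{i,t}\sim\mu_i$ for each $t$. Their joint laws over time are unknown.

**Assumption 2.** We have $|r_{i,t}(a)|\le1$. Each $y_{i,t}$ is drawn with fresh randomness from a law that depends only on $(a_{i,t},c_{i,t})$, with mean $r_{i,t}(a_{i,t})$ and variance at most 1.

We measure dependence by the coefficient
$$\beta(k)=\max_{i,t}\ \mathbb E\max_a\big|\mathbb E[r_{i,t}(a)\mid c_{i,1},\dots,c_{i,t-k}]-\bar r_i(a)\big|,$$
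which is nonincreasing in $k$ by Jensen's inequality.

**Assumption 3 (memory at most $\tau$).** The integer $\tau\in[T]$ satisfies $\beta(\tau)\le\tau/(MT)$.

Fresh contexts have $\tau=1$, and fixed contexts have $\tau=T$. The assumption holds if contexts are redrawn after sessions of length at most $\tau$, whose boundaries need not be known. It also holds for stationary Markov chains with $\tau=O(t_{\rm mix}\log(2MT))$.

Throughout, we set
$$m=\min\{M,D\},\qquad \tau^\star=\sqrt{MT/m}.$$

## IV. The Proposed Algorithm and Guarantee

### A. Federated Phased Elimination with Play-the-Winner (Fed-PEPW)

Let $B=2^{p_0}$ be the least power of two that is at least $\max\{2,\tau,\min\{\tau^\star,T\}\}$. Set
$$H=\lceil\log_2K\rceil,\quad J=Hp_0+1,\quad \delta=\frac1{JK(MT)^2},\quad \alpha=3\log\frac{8MT}{\delta}.$$
Time is divided into phases, phases into $H$ steps, and steps into blocks.

Agent $i$ keeps an active set $\mathcal A_i$, initially $[K]$. Its smallest element $o_i$ is the *reference arm*, and $x_{i,a}=\psi_{i,a}-\psi_{i,o_i}$. The agent also keeps a set $U_i$ of *unresolved* arms, reset to $\mathcal A_i$ at the start of each phase. An agent with no unresolved arms uses $U_i=\{o_i\}$ and records no further estimates in that phase.

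In a block, about half of the rounds serve estimation. The others are a duel between the reference arm and one challenger.

**Algorithm 1: agent $i$, one block of length $b$**

1. Draw a challenger $e$ uniformly from $U_i$. Set $h=0$ and $z=0\in\mathbb R^D$.
2. In each of the $b$ rounds, let $\kappa=\max\{-1,\min\{1,h\}\}$ and $\pi_\pm=(2\pm\kappa)/8$. Draw $a$ uniformly from $U_i$ and take one of four actions, where $y$ is the reward received:
   - with probability $1/4$, pull $a$ and add $4yx_{i,a}/b$ to $z$;
   - with probability $1/4$, pull $o_i$ and subtract $4yx_{i,a}/b$ from $z$;
   - with probability $\pi_+$, pull $e$ and add $y/(2b\pi_+)$ to $h$;
   - with probability $\pi_-$, pull $o_i$ and subtract $y/(2b\pi_-)$ from $h$.
3. Return $z$.

A step involves a *pool* $P$ of agents. Each $j\in P$ participates with probability $q$, and $I_j$ indicates its participation. A participant plays $S$ blocks and obtains $z_{j,1},\dots,z_{j,S}$.

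**Algorithm 2: server update at the end of a step**

1. Receive $\Sigma_j=\operatorname{avg}_{a\in U_j}x_{j,a}x_{j,a}^\top$ from each $j\in P$. Receive $\sum_sz_{j,s}$ and $\sum_sz_{j,s}z_{j,s}^\top$ from each participant. Agents with $\Sigma_j=0$ are omitted from all sums over the pool.
2. Compute the weights $w_j$ of Lemma 3 and the matrix $V=\sum_jw_j\Sigma_j$.
3. Broadcast $V^\dagger$ together with
$$\hat\theta=\frac1{qS}V^\dagger\sum_{j,s}I_jw_jz_{j,s},$$
$$Q=\frac1{q^2S^2}V^\dagger\Big[64V+\sum_jw_j^2\Big(\frac{16S}{b}\Sigma_j+I_j\sum_sz_{j,s}z_{j,s}^\top\Big)\Big]V^\dagger .$$

**Elimination.** After the broadcast, each $i\in P$ computes, for $a\in U_i$,
$$\hat\Delta_{i,a}=\langle\hat\theta,x_{i,a}\rangle,\quad u_{i,a}=\alpha\|x_{i,a}\|_Q,\quad \bar u_i=\Big(\operatorname*{avg}_{a\in U_i}u_{i,a}^2\Big)^{1/2},\quad \ell_i=\operatorname{tr}(V^\dagger\Sigma_i).$$
Arm $a$ is *resolved* if $u_{i,a}\le2\bar u_i$ and $\|x_{i,a}\|^2_{V^\dagger}\le4\ell_i$. The agent then records $(\hat\Delta_{i,a},u_{i,a})$ and removes $a$ from $U_i$. Each condition fails on fewer than a quarter of $U_i$, so all arms are resolved within $H$ steps. At the end of the phase, the agent uses the recorded values to set
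$$W_i=\max_{a\in\mathcal A_i}u_{i,a},\qquad \mathcal A_i\leftarrow\Big\{a\in\mathcal A_i:\hat\Delta_{i,a}\ge\max_{a'\in\mathcal A_i}\hat\Delta_{i,a'}-2W_i\Big\}.$$

The schedule keeps active sets nearly independent of the contexts on which they are used. It has two stages. In both, every step of phase $p=0,1,\dots$ has $Sb=2^p$.

**Warm-up ($p<p_0$).** Here $S=1$, and the steps are numbered $n=0,\dots,J-2$. We run $J$ *threads* $k=0,\dots,J-1$, each with its own active sets and estimates. Agent $i$ draws an independent uniform label $\lambda_i\in\{0,\dots,J-1\}$. Its position in thread $k$ is $(\lambda_i-k)\bmod J$.

At step $n$, the pool of a thread consists of the agents with position at least $n$. The participants are those with position $n$, so $q=1/(J-n)$. Thus each agent plays for exactly one thread in each step, and no thread uses an agent twice.

After the warm-up, each agent adopts its active set from the thread in which its position is $J-1$. It then pulls its reference arm during a pause of $B$ rounds.

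**Main stage ($p\ge p_0$).** There is one thread, with $P=[M]$, $q=1$ and $b=B$. Every block is followed by a pause of $B$ rounds, in which the agent pulls the reference arm of that block. Rewards from pauses are never used.

**Theorem 1.** *Under Assumptions 1–3, Fed-PEPW satisfies*
$$R(T)=\tilde O\big(M+\sqrt{DMT}+\tau\sqrt{mD}\big).$$
*It runs in polynomial time, uses $O(\log K\log 2T)$ communication rounds, and has communication cost $\tilde O(MD^2)$.*

For $\tau\le\tau^\star$, the algorithm does not depend on $\tau$, and its regret is $\tilde O(M+\sqrt{DMT})$. Taking $D=dK$ gives the threshold announced in Section I. For the fixed contexts of [1], drawn independently from the $\mu_i$, the theorem gives $\tilde O(M+dKT)$.

### B. Regret Analysis

For a block of agent $i$, define
$$\Delta_t(a)=r_{i,t}(a)-r_{i,t}(o_i),\qquad \bar\Delta(a)=\frac1b\sum_t\Delta_t(a),\qquad \gamma=\operatorname*{avg}_{a\in U_i}\bar\Delta(a)^2\le4 .$$
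The quantity $\gamma$ controls both the gain from the duel and the confidence widths.

**Lemma 2.** *Condition on the contexts and on the inputs of a block.*

*(i) $\mathbb Ez=\bar z:=\operatorname{avg}_{a\in U_i}\bar\Delta(a)x_{i,a}$, and $\operatorname{Cov}(z)\preceq16\Sigma_i/b$.*

*(ii) The expected reward of the block is at least*
$$\sum_t\tfrac12\Big(r_{i,t}(o_i)+\operatorname*{avg}_{a\in U_i}r_{i,t}(a)\Big)+\frac{b\gamma}{32}-1 .$$
*If the horizon cuts the block short, this holds without the term $b\gamma/32$.*

The weights limit the influence of any one agent.

**Lemma 3.** *From the matrices $\Sigma_j$ one can compute, in polynomial time, weights $w_j\ge1$ such that*
$$\sum_j\frac1{w_j}\le4m,\qquad\sum_jw_j\ell_j\le D,\qquad\sum_jw_j^2\ell_j\le M+D,\tag{1}$$
*and, for every $j$ and every $g:U_j\to\mathbb R$,*
$$w_j^2\Big\|\operatorname*{avg}_{a\in U_j}g(a)x_{j,a}\Big\|_{V^\dagger}^2\le\operatorname*{avg}_{a\in U_j}g(a)^2.\tag{2}$$

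**Lemma 4.** *Consider a completed step of any thread in phase $p$, and let $\Gamma=\sum_{j,s}I_j\gamma_{j,s}$. There are random variables $\epsilon_i\ge0$, equal to zero in the warm-up, with the following properties.*

*(i) With probability at least $1-2MK\delta$, all arms resolved in the step satisfy*
$$|\hat\Delta_{i,a}-\langle\theta,x_{i,a}\rangle|\le u_{i,a}+\epsilon_i .$$

*(ii) $\mathbb E\sum_{i\in P}\epsilon_i\le8\tau\sqrt{mD}/T$.*

*(iii) $\displaystyle 2^p\,\mathbb E\sum_{i\in P}\bar u_i\le\frac{16\alpha}q\Big(\sqrt{DM2^p}+b\sqrt{mD}+b\sqrt{m\,\mathbb E\Gamma}\Big)$.*

These lemmas are proved in Appendices B–D.

*Proof of Theorem 1.* Let $\mathrm{gap}_{i,t}$ be the largest value of $\bar r_i(a_i^\star)-\bar r_i(a)$ over the active set from which agent $i$ plays in round $t$. Unless restricted, sums over steps run over the completed steps of all threads.

Each summand in Lemma 2(ii) is a convex combination of the values $r_{i,t}(a)$ over the active set. So is the mean reward in a pause. In the warm-up and the first pause, the coefficients are independent of agent $i$'s contexts. Afterwards they depend on those contexts only through rounds at least $B\ge\tau$ earlier. Replacing $r_{i,t}$ by $\bar r_i$ therefore costs at most $MT\beta(\tau)\le\tau$ in total. Each agent plays at most $J+T/B$ blocks, so
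$$R(T)\le\mathbb E\sum_{i,t}\mathrm{gap}_{i,t}+\tau+M\Big(J+\frac TB\Big)-\frac1{32}\sum_{\rm steps}b\,\mathbb E\Gamma.\tag{3}$$

Call the intersection of all events in Lemma 4(i) the good event. There are at most $JT$ steps, so it fails with probability at most $2/(MT)$. Its failure contributes at most 4 to the expected sum of gaps.

On the good event, consider a completed phase of a thread and an agent $i$ that remains in its pool. Let $E_i$ be the sum of $\epsilon_i$ over the steps of the phase. All recorded estimates have error at most $W_i+E_i$. Moreover, $W_i$ is at most twice the sum of $\bar u_i$ over those steps.

Let $a^\circ$ maximize $\bar r_i$ on the old active set. Every retained arm has mean at least $\bar r_i(a^\circ)-4W_i-2E_i$. If $a^\circ$ is eliminated, the arm with the largest estimate has mean at least $\bar r_i(a^\circ)-2E_i$. By induction over phases, the new active set has gap at most
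$$4W_i+2\sum_{\text{main-stage steps}}\epsilon_i .$$

Phase 0 lasts $H$ rounds. An active set produced in phase $p$ is used for at most $6H2^p$ rounds, including pauses. Hence
$$\mathbb E\sum_{i,t}\mathrm{gap}_{i,t}\le4+2MH+\sum_{\rm steps}\Big(48H\,2^p\,\mathbb E\sum_i\bar u_i+2T\,\mathbb E\sum_i\epsilon_i\Big).\tag{4}$$

Put $\Lambda=768\alpha HJ$. Substitute (4) into (3), and apply Lemma 4 with $q\ge1/J$ and $b\le B$. Each step contributes at most
$$\Lambda\big(\sqrt{DMT}+B\sqrt{mD}\big)+16\tau\sqrt{mD}+b\Big(\Lambda\sqrt{m\,\mathbb E\Gamma}-\frac{\mathbb E\Gamma}{32}\Big).$$
For every $x\ge0$ we have $\Lambda\sqrt{mx}-x/32\le8\Lambda^2m$. The last term is therefore at most $8\Lambda^2B\sqrt{mD}$, whatever the value of $\mathbb E\Gamma$.

There are at most $J^2+H\log_2(2T)$ steps. Also $B\le2\max\{\tau,\tau^\star\}$, $\tau^\star\sqrt{mD}=\sqrt{DMT}$, and $MT/B\le M+\sqrt{mMT}$. The regret bound follows.

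The threads share one schedule, so there are at most $H\log_2(2T)$ exchanges. Each involves $O(D^2)$ scalars per agent and thread. The running time follows from Lemma 3. ∎

## V. Lower Bounds

Let $R^\star$ be the minimax regret under Assumptions 1–3 with rewards in $[-1,1]$. The learner may be fully centralized, and it knows $\phi$, all $\mu_i$, and $\tau$. In this section $K\ge16$, and
$$L=\lceil\log_2K\rceil,\qquad d_*=\lceil4096\log K\rceil,\qquad D_*=3Ld_*=O(\log^2K).$$

**Theorem 5.** *(a) In the shared model with $D\ge D_*$,*
$$R^\star=\tilde\Omega\Big(M+\min\big\{MT,\ \sqrt{KmMT},\ \sqrt{DMT}+\tau\sqrt{mD}\big\}\Big).\tag{5}$$

*(b) In the disjoint model with $d\ge D_*$, $M\ge dK$ and $\tau\ge64\tau^\star$,*
$$R^\star=\tilde\Omega\Big(\sqrt{dKMT}\,\min\big\{(\tau/\tau^\star)^{1/3},\sqrt K\big\}\Big).$$

By (b), when there are many arms, exceeding $\tau^\star$ by a polynomial factor raises the regret by a polynomial factor. This is the sense in which the threshold is sharp.

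**Corollary 6.** *Consider the shared model with $D\ge D_*$.*

*(a) The bound (5) is tight if $M\le D$ or $K\ge(\tau/\tau^\star)^2$.*

*(b) Let $M=1$ and $0<\chi\le1$. Replace Assumption 3 by the condition $\beta(k)\le k^{-\chi}$ for all $k\ge1$. The minimax regret is then*
$$\tilde\Theta\big(\min\{T,\ \sqrt{KT},\ \sqrt D\,T^{1/(1+\chi)}\}\big).$$

The next statement shows that better estimation alone could not have given Theorem 1. Its proof is a standard two-point argument; compare [6].

**Proposition 7.** *In the shared model with $D\ge2$, every algorithm has worst-case pseudo-regret*
$$\mathbb E\sum_{i,t}\big(\bar r_i(a_i^\star)-\bar r_i(a_{i,t})\big)=\Omega\big(\sqrt{\tau mMT}\big).$$

To prove Theorem 5, we make the rewards look unstructured in ordinary sessions. Sessions too rare to be seen restore the linear means. The difficulty is that the two kinds of session must mix to the same known distribution for every parameter.

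**Lemma 8.** *Let $k\le K$. Let $v_1,\dots,v_k\in\mathbb R^{d_0}$ be unit vectors with $|\langle v_l,v_{l'}\rangle|\le\eta$ for $l\ne l'$, where $0<\eta\le1/32$, and put $v_0=0$. Suppose that $0<\varepsilon\le1/2$ and $\varrho:=8L\eta\varepsilon\le1$.*

*There are a context distribution $\mu$, features in $\mathbb R^{2Ld_0+1}$ for $k$ cells, parameters $\vartheta_0,\dots,\vartheta_k$, and decompositions into probability distributions*
$$\mu=\frac{\mu_l^{\rm ord}+\varrho\,\mu_l^{\rm rare}}{1+\varrho}\qquad(l=0,\dots,k)$$
*such that, under $\vartheta_l$, the reward function of cell $l'$ takes values in $[-1,1]$ and has mean*

- *$\varepsilon\langle v_l,v_{l'}\rangle$ under $\mu$;*
- *$\varepsilon\eta+\varepsilon\mathbf 1\{l=l'\}$ under $\mu_l^{\rm ord}$;*
- *at most $\varepsilon\eta+\varepsilon\mathbf 1\{l=l'\}$ under $\mu_l^{\rm rare}$.*

We use many independent copies of this construction. Form $G\le M$ groups of $n=\lfloor M/G\rfloor$ agents, and give each group $k$ usable arms. A *cell* is a pair consisting of a group and one of its usable arms. A *layout* partitions the cells into $G$ lists of size $k$.

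In a *row layout*, each list consists of the cells of one group. In a *column layout*, the cells of each list have the same arm. Let $\nu$ be the number of groups that a list meets, so $\nu=1$ for rows and $\nu=k$ for columns.

**Lemma 9.** *Take $k\ge16$, vectors as in Lemma 8, and a row or column layout. Give each list its own $2Ld_0+1$ coordinates. There is a family of instances with common $\phi$ and $(\mu_i)$, rewards in $\{\pm1\}$, and $\beta(\tau)=0$, on which every algorithm has worst-case regret*
$$\Omega\Big(\min\Big\{MT,\ \sqrt{kGMT},\ \frac{G\tau}{L\eta\nu}\Big\}\Big).$$
*The feature of each cell is supported on the coordinates of its list, and all other features vanish. If $M=1$, these instances also satisfy $\beta(1)\le\tau/T$.*

*Proof of Theorem 5.* Draw $K$ independent uniform vectors from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality and a union bound, with positive probability all their pairwise inner products are at most $2\sqrt{\log K/d_0}$ in absolute value. This bound is at most $1/32$ if $d_0\ge d_*$.

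(a) Use a row layout with $G=\min\{M,\lfloor D/D_*\rfloor\}$ and $d_0=\lfloor D/(3LG)\rfloor\ge d_*$. It needs at most $D$ coordinates. Moreover, $G=\tilde\Omega(m)$ and $Gd_0=\tilde\Omega(D)$.

With $k=K$ and $\eta=2\sqrt{\log K/d_0}$, Lemma 9 gives
$$\tilde\Omega\big(\min\{MT,\sqrt{KmMT},\tau\sqrt{mD}\}\big).$$
With $k=\min\{K,d_0\}$, orthonormal vectors, and sufficiently small $\eta$, it gives
$$\tilde\Omega\big(\min\{MT,\sqrt{KmMT},\sqrt{DMT}\}\big).$$

Finally, give all agents the same deterministic context. Let a uniformly chosen one of arms 1 and 2 have mean 1, and let all other arms have mean 0. The first round costs at least $M/2$ on average, and no round has negative regret. The three bounds together give (5).

(b) Let $k=\min\{K,\lfloor(\tau/\tau^\star)^{2/3}\rfloor\}\ge16$, $d_0=d_*$ and $\eta=1/32$. Choose $\lfloor K/k\rfloor$ disjoint bundles of $k$ arms. In each arm's parameter, choose $\lfloor d/D_*\rfloor$ disjoint slots of $D_*$ coordinates.

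For every bundle and slot, create $k$ groups whose usable arms are that bundle. Their cells with a given arm form a list, which we place in that slot of that arm's parameter. This is a column layout in the disjoint model, with $G=\tilde\Omega(dK)$ and $G\le M$. Lemma 9 gives the claim, since
$$MT\ge\frac{dK\tau}k=\sqrt{dKMT}\,\frac{\tau/\tau^\star}k\ge\sqrt{kdKMT}.\qquad∎$$

*Proof of Corollary 6.* (a) Combine Theorem 1 with the trivial bound $2MT$. If $M>D$ and $K\ge(\tau/\tau^\star)^2$, the second entry of the minimum in (5) is at least half the third, so these two bounds suffice.

If $M\le D$, we also use Exp3. On any fixed sequence of reward vectors in $[-1,1]^K$, its expected regret against the best fixed arm is $O(\sqrt{KT\log K})$ [10]. Running it at each agent gives $\tilde O(\sqrt{KmMT})$.

(b) Assumption 3 holds with $\tau=\lceil T^{1/(1+\chi)}\rceil\ge\sqrt T$, so (a) gives the upper bound. For the lower bound, use the first family in the proof of Theorem 5(a), with $\tau=\lfloor T^{1/(1+\chi)}\rfloor$. It satisfies $\beta(k)\le\tau/T\le k^{-\chi}$ for $k<\tau$, and $\beta(k)=0$ for $k\ge\tau$. ∎

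## VI. Conclusion

Hidden contexts can have memory as long as $\tau^\star=\sqrt{MT/\min\{M,D\}}$ at no cost in regret beyond logarithmic factors. The loss in estimation accuracy is repaid by following short-term winners locally. Above this threshold, the regret for a shared parameter and many arms grows linearly in the memory until it reaches the trivial bound.

Our guarantee holds in expectation, and we have not optimized its logarithmic factors. Above $\tau^\star$, the algorithm needs a bound on $\tau$. The lower bounds use unknown dynamics, so they do not cover contexts known to be constant. In the shared model, our bounds do not match when $M>D$ and $K<(\tau/\tau^\star)^2$. In the disjoint model, we have not determined the exact rate above the threshold, or the threshold for $M<dK$.

## Appendix

### A. Preliminaries

**Lemma A.1.** *Let $X_1,\dots,X_N$ be adapted to a filtration $(\mathcal H_k)$. Suppose that $X_k=\bar X_k+\xi_k$, where $|\bar X_k|\le\rho$ and $\sum_k\mathbb E[\xi_k^2\mid\mathcal H_{k-1}]\le v$ for constants $\rho>0$ and $v$. Put*
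$$Z=\sum_k\big(X_k-\mathbb E[X_k\mid\mathcal H_{k-1}]\big),\qquad\sigma^2=16\rho^2+v+\sum_kX_k^2.$$
*For $0<\delta<1$, we have $|Z|\le3\sigma\log(8N/\delta)$ with probability at least $1-2\delta$.*

*Proof.* For all real $y$, we have $e^{y-y^2}\le1+\max\{y,-1/2\}$. For $y\ge-1/2$ this is the inequality $\log(1+y)\ge y-y^2$ of [18]. For $y<-1/2$ the left side is at most $e^{-3/4}<1/2$.

If $|\lambda|\le1/(4\rho)$, then
$$\max\{\lambda X_k,-\tfrac12\}\le\lambda X_k+(|\lambda\xi_k|-\tfrac14)_+\le\lambda X_k+\lambda^2\xi_k^2.$$
Taking conditional expectations successively gives $\mathbb E\exp(\lambda Z-\lambda^2\sigma^2)\le1$.

Let $\sigma_0^2=16\rho^2+v$. For each integer $l\ge0$, apply Markov's inequality to $\lambda=\pm2^{-l}/\sigma_0$, with failure probability $2^{-l-2}\delta$ for each sign. Then choose $l$ with $2^l\sigma_0\le\sigma<2^{l+1}\sigma_0$. With probability at least $1-\delta$,
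$$|Z|\le\sigma\Big(2+\log\frac{4\sigma}{\delta\sigma_0}\Big).$$
Finally, $\mathbb E\sigma^2\le\sigma_0^2+2N\rho^2+2v\le3N\sigma_0^2$. Hence $\sigma^2\le3N\sigma_0^2/\delta$ with probability at least $1-\delta$, and the claim follows. ∎

### B. Proof of Lemma 2

(i) Every reward has conditional second moment at most 2. The increment of $z$ in round $t$ has conditional mean $b^{-1}\operatorname{avg}_a\Delta_t(a)x_{i,a}$, which is deterministic. Its conditional second-moment matrix is at most $16\Sigma_i/b^2$. Summing over $t$ gives both claims.

(ii) Given $e$ and the past, the mean reward in round $t$ is
$$\tfrac14\operatorname*{avg}_{a\in U_i}r_{i,t}(a)+\tfrac12r_{i,t}(o_i)+\tfrac14r_{i,t}(e)+\tfrac18\kappa_t\Delta_t(e).\tag{6}$$
The increment of $h$ has conditional mean $\Delta_t(e)/(2b)$. Since $\pi_\pm\ge1/8$, its conditional second moment is at most $8/b^2$.

Let $\Phi(h)=h^2/2$ for $|h|\le1$, and $\Phi(h)=|h|-1/2$ otherwise. This function is convex. Its derivative is 1-Lipschitz and equals $\kappa$. For the final value of $h$, we therefore have
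$$\mathbb E[\Phi(h)\mid e]\le\frac1{2b}\,\mathbb E\Big[\sum_t\kappa_t\Delta_t(e)\Bigm|e\Big]+\frac4b .$$
By Jensen's inequality, the left side is at least $\Phi(\bar\Delta(e)/2)=\bar\Delta(e)^2/8$. The last term of (6) thus contributes at least $b\bar\Delta(e)^2/32-1$ over the block. Averaging over $e$ proves the claim. For an incomplete block, use $\Phi\ge0$ in place of Jensen's inequality. ∎

### C. Proof of Lemma 3

For positive weights $w$, define $F_j(w)=\max\{1,\ell_j(w)^{-1/2}\}$. The range of $V(w)$ does not depend on $w$. Hence $w\le w'\le Cw$ implies $F(w)\le F(w')\le\sqrt C\,F(w)$.

Iterate $F$ starting from the all-ones vector. The iterates increase, and each iteration replaces $\max_jF_j(w)/w_j$ by at most its square root. After a number of iterations doubly logarithmic in the initial ratio, we obtain $w\le F(w)\le2w$. Consequently, for each $j$,
$$\frac1{w_j}\le4w_j\ell_j,\qquad\text{and either }w_j=1\text{ or }w_j^2\ell_j\le1.\tag{7}$$
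Together with $w_j\ge1$ and $\sum_jw_j\ell_j=\operatorname{rank}V\le D$, this gives (1).

Let $y=\operatorname{avg}_ag(a)x_{j,a}$. By the Cauchy–Schwarz inequality, $yy^\top\preceq(\operatorname{avg}_ag(a)^2)\Sigma_j$. The matrix $(V^\dagger)^{1/2}\Sigma_j(V^\dagger)^{1/2}$ has trace $\ell_j$, and $w_j\Sigma_j\preceq V$. Its operator norm is therefore at most $\min\{\ell_j,1/w_j\}$, which is at most $w_j^{-2}$ by (7). This proves (2). ∎

### D. Proof of Lemma 4

Order the pairs $(j,s)$ first by $s$ and then by $j$. We define a filtration that reveals them in this order.

In the warm-up, start from the history of the thread, namely its earlier participants and their blocks. The pair $(j,1)$ reveals $I_j$ and, if $I_j=1$, the block of agent $j$. The thread has used no contexts or rewards of agent $j$ before. Given the preceding information, its contexts therefore have their unconditional law, and $I_j$ is an independent Bernoulli($q$) variable.

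In the main stage, start from the full history up to the end of the last block before the step. The pair $(j,s)$ reveals agent $j$'s contexts, random choices and rewards up to the end of its $s$-th block. Agents do not interact within a step. The preceding information thus depends on agent $j$'s contexts only through rounds at least $B$ before that block.

In both cases, the initial information determines $P$, $V$, and all $U_j$, $o_j$ and $w_j$. Write $\mathbb E_{j,s}$ for expectation given the information preceding $(j,s)$, and define
$$g_{j,s}(a)=\mathbb E_{j,s}\bar\Delta_{j,s}(a)-\langle\theta,x_{j,a}\rangle,\qquad \mathcal E=\frac1S\sum_{j,s}\max_a|g_{j,s}(a)|.$$
Then $\mathcal E=0$ in the warm-up. In the main stage, $\mathbb E\mathcal E\le2M\beta(\tau)\le2\tau/T$. Set $\epsilon_i=2\sqrt{\ell_i}\,\mathcal E$.

(i) Condition on the initial information, and fix $x=x_{i,a}$ with $a\in U_i$. The case $x=0$ is trivial, and otherwise $x$ is a nonzero vector in the range of $V$. Put
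$$X_{j,s}=\frac{I_jw_j}{qS}x^\top V^\dagger z_{j,s},\qquad\bar X_{j,s}=\frac{I_jw_j}{qS}x^\top V^\dagger\bar z_{j,s}.$$
By (2), the bound $\gamma\le4$, and Lemma 2(i), Lemma A.1 applies with
$$\rho=\frac{2\|x\|_{V^\dagger}}{qS},\qquad v=\frac{16}{q^2Sb}\sum_jw_j^2\,x^\top V^\dagger\Sigma_jV^\dagger x .$$
Here $N\le MT$, $\sigma=\|x\|_Q$, and $\sum_{j,s}X_{j,s}=\hat\Delta_{i,a}$. With probability at least $1-2\delta$, the estimate is therefore within $u_{i,a}$ of
$$\sum_{j,s}\mathbb E_{j,s}X_{j,s}=\langle\theta,x\rangle+\frac1S\sum_{j,s}w_j\,x^\top V^\dagger\operatorname*{avg}_{a'\in U_j}g_{j,s}(a')x_{j,a'} .$$
By (2), the last term is at most $\|x\|_{V^\dagger}\mathcal E$ in absolute value. For a resolved arm this is at most $\epsilon_i$. A union bound over $(i,a)$ proves (i).

(ii) By (1) and the Cauchy–Schwarz inequality, $\sum_i\sqrt{\ell_i}\le2\sqrt{mD}$ always. Combine this with the bound on $\mathbb E\mathcal E$.

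(iii) Again by (1) and the Cauchy–Schwarz inequality,
$$\Big(\sum_i\bar u_i\Big)^2\le4m\sum_iw_i\bar u_i^2=4m\alpha^2\operatorname{tr}(VQ).$$
The definition of $Q$ gives
$$q^2S^2\operatorname{tr}(VQ)\le64D+\frac{16S}b\sum_jw_j^2\ell_j+\sum_{j,s}I_jw_j^2\|z_{j,s}\|_{V^\dagger}^2 .$$
Condition on the contexts, the participants and the initial information. By Lemma 2(i) and (2), the mean of $w_j^2\|z_{j,s}\|^2_{V^\dagger}$ is then at most $\gamma_{j,s}+16w_j^2\ell_j/b$. Therefore
$$q^2S^2\,\mathbb E\operatorname{tr}(VQ)\le64D+\frac{32S}b(M+D)+\mathbb E\Gamma .$$
Jensen's inequality, $Sb=2^p$, and $m(M+D)\le2DM$ now give
$$2^p\,\mathbb E\sum_i\bar u_i\le\frac{2\alpha}q\sqrt{64b^2mD+64DM2^p+b^2m\,\mathbb E\Gamma}\,,$$
which implies (iii). ∎

### E. Proof of Proposition 7

Form $G=\min\{M,D-1\}$ groups of $n=\lfloor M/G\rfloor$ agents. The context consists of the group index $g$ and a uniform sign $\zeta$. Arm 1 has mean reward $\theta_g+\zeta/2$, where the $\theta_g$ are independent and uniform in $\{\pm\varepsilon\}$. All other features, including those of leftover agents, are zero. Rewards lie in $\{\pm1\}$. Put $N=n\lceil T/\tau\rceil$ and $\varepsilon=1/(16\sqrt N)$.

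Divide time into sessions of length $\tau$. Give each session of each agent in group $g$ an independent type $\omega\in\{\pm1\}$ with mean $4\theta_g$. Given the type, draw the signs $\zeta$ independently with mean $\omega/2-2\theta_g$. Each $\zeta$ is then marginally uniform, and $\beta(\tau)=0$.

Given the types, the rewards of arm 1 are independent with mean $\omega/4$. The observations therefore depend on $\theta_g$ only through $N$ types. The two laws of these types have KL divergence at most $128N\varepsilon^2=1/2$, so their total variation distance is at most $1/2$. Each pull in group $g$ thus has gap $\varepsilon$ with probability at least $1/4$. The pseudo-regret is at least $\varepsilon GnT/4=\Omega(\sqrt{\tau mMT})$. ∎

### F. Proof of Lemma 8

Identify the cells with distinct binary strings of length $L$. Write $l_j$ for the $j$-th bit of $l$, and $l_{<j}$ for the prefix before it. A context is a triple $(j,\omega,\zeta)$, where $j\in[L]$, $\zeta$ is a sign, and $\omega$ assigns a sign to every binary string of length less than $L$. Let $\mu$ be uniform on these triples.

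Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. Set $\vartheta_l=((v_l\otimes\mathbf e_{l_j})_{j\le L},1)$ for $l\in[k]$, and $\vartheta_0=(0,1)$. Define the reward function of cell $l'$ under $\vartheta_l$ by
$$r=\varepsilon\langle v_l,v_{l'}\rangle+\frac{\langle v_l,v_{l'}\rangle}{4\eta}\,\mathbf 1\{l_j\ne l'_j\}\,\omega(l'_{<j})+\frac\zeta{4L}.$$
For $\vartheta_0$, only the last term is present. For each cell and context, $r$ is a linear function of $\vartheta_l$, and this defines the features. The middle term vanishes when $l=l'$, so $|r|\le\frac12+\frac14+\frac14=1$. Also $\mathbb E_\mu r=\varepsilon\langle v_l,v_{l'}\rangle$.

Let $\varphi_l=(\omega(l_{<j})-\zeta)/2$ for $l\in[k]$, and $\varphi_0=-\zeta/2$. These functions have mean zero and are bounded by 1. Give $\mu_l^{\rm ord}$ and $\mu_l^{\rm rare}$ the densities $1-\varrho\varphi_l$ and $1+\varphi_l$ with respect to $\mu$. The required decomposition of $\mu$ follows.

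For fixed $j$, we have $\mathbb E[\omega(l_{<j})\omega(l'_{<j})]=\mathbf 1\{l_{<j}=l'_{<j}\}$. Two distinct strings have exactly one first differing position. Hence
$$\mathbb E_\mu[\varphi_lr]=\frac{\langle v_l,v_{l'}\rangle\mathbf 1\{l\ne l'\}-\eta}{8L\eta}\in\Big[-\frac1{4L},0\Big].\tag{8}$$
The ordinary mean is $\mathbb E_\mu r-\varrho\,\mathbb E_\mu[\varphi_lr]=\varepsilon\eta+\varepsilon\mathbf 1\{l=l'\}$. The rare mean is $\mathbb E_\mu r+\mathbb E_\mu[\varphi_lr]$, which is no larger by (8). ∎

### G. Proof of Lemma 9

Set
$$\varepsilon=\min\Big\{\frac12,\ \frac1{12}\sqrt{\frac k{nT}},\ \frac\tau{128L\eta\nu nT}\Big\},$$
so that $\varrho\le\tau/(16\nu nT)\le1$.

Use one copy of Lemma 8 for each list, with rewards in $\{\pm1\}$. An agent's context consists of its group index and one component for each list that meets its group. Under $\mu_i$, these components are independent with law $\mu$.

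Choose the parameters of the lists independently. With probability $1/2$, a list has parameter $\vartheta_0$. Otherwise it has parameter $\vartheta_l$ for a uniform $l\in[k]$, and we call its $l$-th cell *marked*.

Divide time into sessions of length $\tau$. For each agent, each list meeting its group, and each session, draw an independent type. The type is rare with probability $\varrho/(1+\varrho)$ and ordinary otherwise. Given the types, draw all context components independently from the corresponding laws $\mu_l^{\rm rare}$ or $\mu_l^{\rm ord}$.

For every choice of parameters, $c_{i,t}\sim\mu_i$ and $\beta(\tau)=0$. If $M=1$, there is only one list. Conditioning on the current type and using (8) then gives $\beta(1)\le\varrho\le\tau/T$.

A group has a marked cell with probability $1/2$ in a row layout. In a column layout the probability is $1-(1-\frac1{2k})^k>0.39$. Such a group has $\bar r_i(a_i^\star)\ge\varepsilon$, and every other group has $\bar r_i(a_i^\star)\ge-\varepsilon\eta$.

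Given the parameters and types, the rewards are independent across rounds. A pull has mean at most $\varepsilon\eta$, plus $\varepsilon$ if its cell is marked. If $N^\star$ counts all pulls of marked cells, the regret averaged over the parameters is at least
$$\varepsilon\big[(0.39-2\eta)GnT-\mathbb EN^\star\big].\tag{9}$$

Fix a list. Let $N_l\le nT$ count the pulls of its $l$-th cell, and put $N=\sum_lN_l$. The probability that any of its types is rare is at most $\varrho\nu n\lceil T/\tau\rceil\le1/8$.

Condition on all types and on the parameters of the other lists, and suppose that none of this list's types is rare. The parameters $\vartheta_0$ and $\vartheta_l$ then give the same reward law to every cell except $l$. In that cell the means are $\varepsilon\eta$ and $\varepsilon\eta+\varepsilon$, and the KL divergence per pull is at most $2\varepsilon^2$. The chain rule and Pinsker's inequality give
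$$\mathbb E_lN_l\le\mathbb E_0N_l+nT\varepsilon\sqrt{\mathbb E_0N_l}.$$

Average over $l$ and remove the conditioning, using Jensen's inequality and $\mathbb E[N\mid\vartheta_0]\le2\mathbb EN$. The list contributes at most
$$\frac12\Big(\frac{nT}8+\frac{2\mathbb EN}k+nT\varepsilon\sqrt{\frac{2\mathbb EN}k}\Big)$$
to $\mathbb EN^\star$. The values $\mathbb EN$ of the $G$ lists sum to at most $GnT$. Therefore
$$\mathbb EN^\star\le GnT\Big(\frac1{16}+\frac1k+\varepsilon\sqrt{\frac{nT}{2k}}\Big)\le\frac3{16}GnT .$$
By (9), the regret is at least $\varepsilon GnT/8$. Substituting $\varepsilon$ and using $Gn\ge M/2$ completes the proof. ∎
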